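\documentclass[10pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE An Outside Option and Silent Departures Can Single Out Cooperation in the Prisoner's Dilemma \vspace{0.7cm}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Cooperation in the iterated prisoner's dilemma is undermined by neutral mutants. We study a version in which either player may end the partnership for a fixed outside payoff. We admit every history-dependent strategy, and add an arbitrarily small probability that a player departs without the partner being told. Suppose that the outside payoff lies in an explicit interval and that a payoff inequality holds (it is automatic for the usual values). Then exactly one pure strategy is robust against indirect invasions: cooperate, and leave after a defection. If mutations are rare and can rewrite behaviour after any history, the long-run distribution converges to this strategy as the population grows. Above the interval it converges to living alone. For long interactions with rare departures we also show that this selection fails below the interval, that it fails if silent departures are removed, and that inside the interval every robust polymorphic population earns nearly the cooperative payoff.

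\section*{Introduction}

The iterated prisoner's dilemma has no evolutionary winner. When players are patient, no pure strategy is evolutionarily stable \cite{BL}, and even an equilibrium strategy can be displaced by a neutral mutant followed by an advantageous one \cite{GV}. Khodarinova and Webb \cite{KW} proposed that the prospects for cooperation improve if players may leave each other and live alone. They examined four strategies and found that the barrier to cooperation disappears for an intermediate range of solitary payoffs. Their conclusion depends on the strategies chosen. The barrier returns if players may defect once and then leave, and their conditional cooperators can still drift into unconditional ones.

In this paper we ask what an outside option achieves when \emph{all} strategies are allowed. We add one piece of context to the game of \cite{KW}: with a probability which may be as small as we please, a player is called away and the partner is not told. For an explicit interval of solitary payoffs, and under an inequality which the usual payoffs satisfy, the game then has a winner. Conditional cooperation is the only pure strategy that resists indirect invasions, and it can be reached from any other strategy by at most three mutations, none opposed by selection (theorem 1). In a large population with rare mutations, behaviour is close to this strategy almost all of the time, for any mutation scheme that can rewrite behaviour after each history (theorem 2). These results hold at a fixed discount factor, with no bound on memory and no cost of complexity. We know of no earlier selection theorem for the prisoner's dilemma with these properties.

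For long interactions we show that neither ingredient can be dropped, and we treat polymorphic populations with arbitrary, possibly infinite, support (theorems 2 and 3).

\section*{The Model}

Two players interact in rounds $0,1,2,\dots$. Before each round, each chooses whether to associate or to break up ($B$). If both associate they play a prisoner's dilemma with actions $C$ and $D$ and payoffs $t>r>p>s$. If either breaks up, both receive $z$ in that round and in all later ones. After each round the game continues with probability $\beta\in(0,1)$. This is the game of \cite{KW}.

We add a further state. In each round, after both players have chosen to associate and before they move, each is independently \emph{called away} with probability $\eta\in[0,1)$. A player who is called away receives $z$ from then on. The partner is not informed, and sees only someone who never breaks up and never cooperates. It therefore receives $s$ or $p$ in each round until it breaks up or is itself called away. Setting $\eta=0$ recovers the original game.

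A player's own past moves are determined by those of its partner. A pure strategy is therefore a map $\sigma$ from finite words in $C$ and $D$ (the partner's moves so far) to $\{C,D,B\}$, such that $\sigma(w)=B$ implies $\sigma(wv)=B$ for all $v$. The set $\Sigma$ of all such maps carries the product topology. We say that $\sigma$ \emph{opens} with $\sigma(\varnothing)$, and use the following notation.

\begin{itemize}
\item $\sigma|w$ is the continuation $v\mapsto\sigma(wv)$. A \emph{finite automaton} is a strategy with finitely many distinct continuations.
\item $\sigma[w:g]$ is the \emph{graft} obtained by replacing $\sigma|w$ with the strategy $g$. It is defined if $\sigma$ does not break up at a proper prefix of $w$.
\item $\langle a;f,g\rangle$ opens with $a$, then follows $f$ if the partner opened with $C$ and $g$ if the partner opened with $D$.
\end{itemize}

The strategies of \cite{KW} are the loner $\sigma_B\equiv B$, the defector $\sigma_D\equiv D$, the sucker $\sigma_S\equiv C$ and the conditional cooperator $\sigma_C=\langle C;\sigma_C,\sigma_B\rangle$. We also need the exploiter $\sigma_X=\langle D;\sigma_X,\sigma_B\rangle$, which defects for as long as its partner cooperates and then leaves.

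Denote
\begin{gather*}
q=1-\eta,\qquad \delta=\beta q,\qquad \lambda=\beta q^2,\qquad \varepsilon=\eta\delta,\\
R=qr+\eta s-z,\qquad T=qt+\eta p-z,\qquad P=p-z,\qquad S=s-z.
\end{gather*}
Then $T>R>S$, $P>S$ and $\varepsilon\le\eta\le1-\delta\le1-\lambda$. In particular, $\lambda$ is close to $1$ exactly when $\beta$ is close to $1$ and $\eta$ is small. Let $m(C,C)=R$, $m(D,C)=T$, $m(D,D)=P$, $m(C,D)=S$ and $m(B,D)=0$. A player who is present, and whose partner has gone, expects to gain
\[
\ell(\sigma)=\sum_{n\ge0}\delta^n\,m(\sigma(D^n),D)
\]
relative to living alone.

Write the expected total payoff of $\sigma$ against $\tau$ as
\[
\pi(\sigma,\tau)=\frac{z}{1-\beta}+q\,u(\sigma,\tau).
\]
Then $u=0$ if either strategy is $\sigma_B$. Otherwise let $\sigma$ and $\tau$ open with $a$ and $b$, and let $v$ be the prisoner's dilemma payoff for $a$ against $b$. Conditioning on whether the partner is called away in round $0$ gives $u(\sigma,\tau)=\eta\ell(\sigma)+q\,[v-z+\delta u(\sigma|b,\tau|a)]$. Since $\ell(\sigma)=m(a,D)+\delta\ell(\sigma|D)$, this is
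\begin{equation}\label{rec}
u(\sigma,\tau)=m(a,b)+\varepsilon\,\ell(\sigma|D)+\lambda\,u(\sigma|b,\tau|a).
\end{equation}
The function $u$ is continuous and bounded, and we put $M=\max|u|$. If $z>p$, the middle term is a charge for being willing to stay after a defection, because
\begin{equation}\label{ell}
\ell(\sigma_B)=0,\qquad \ell(\sigma)\le P<0\quad\text{for }\sigma\ne\sigma_B.
\end{equation}
Note also that $\ell(\sigma_X)=P$ and $\ell(\sigma_C)=S$.

From (\ref{rec}) we have $u(\sigma_X,\sigma_S)=T/(1-\lambda)$ and
\[
V:=u(\sigma_C,\sigma_C)=\frac{R}{1-\lambda}.
\]
Moreover $V-T=\lambda(z^*-z)/(1-\lambda)$, where
\[
z^*=qt+\eta p-\frac{q(t-r)+\eta(p-s)}{\lambda}.
\]
Our main results concern the parameter values for which
\begin{equation}\label{win}
\eta>0,\qquad p<z<z^*,\qquad \lambda(T-R)>(1-\lambda)(p-s).
\end{equation}
For these values $S<P<0<R<T<V$. The last inequality in (\ref{win}) says that it is worth being a sucker once in order to exploit a partner for life rather than cooperate with it. For fixed $z\in(p,r)$, all of (\ref{win}) holds when $\eta>0$ and $\lambda$ is close to $1$.

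For the usual values $(t,r,p,s)=(5,3,1,0)$ the last inequality follows from the others. Indeed $T-R=1+q\ge p-s$ and $R<3q-1\le T-R$, while $V>T$ means $\lambda R>(1-\lambda)(T-R)$, so that $\lambda>1-\lambda$. As $\eta\to0$ the interval becomes $1<z<5-2/\beta$, which corresponds to regions VII, VIII and IX in figure 1 of \cite{KW}.

\section*{Evolutionary Dynamics}

A \emph{population} is a Borel probability measure on $\Sigma$. We extend $u$ and $\ell$ to populations by integration. For a resident $x$ and a mutant $y$ define
\[
d_0(x,y)=u(y,x)-u(x,x),\qquad d_1(x,y)=u(y,y)-u(x,y).
\]
These measure the advantage of the mutant when it is rare and when it is common. The mutant is \emph{neutral} if $d_0=d_1=0$. It is \emph{advantageous} if $d_0>0$, or if $d_0=0<d_1$. A population $x$ is \emph{evolutionarily stable} if no $y\neq x$ is neutral or advantageous. Following van Veelen \cite{V}, it is \emph{robust} (against indirect invasions) if no finite sequence of neutral mutants, including the empty sequence, leads to a population which has an advantageous mutant.

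For two pure strategies, the replicator dynamics for the mutant's frequency $h$ is
\[
\dot h=q\,h(1-h)\,[(1-h)d_0+hd_1].
\]
We write $\sigma\to\tau$, and call this a \emph{substitution}, if $d_0(\sigma,\tau)\ge0$ and $d_1(\sigma,\tau)\ge0$. Selection then opposes $\tau$ at no frequency.

\begin{theorem}
Assume (\ref{win}).
\begin{itemize}
\item[(a)] The strategy $\sigma_C$ is evolutionarily stable, with an invasion barrier that is uniform over all mutant populations.
\item[(b)] From every other strategy in $\Sigma$ there is a chain of at most three substitutions which ends at $\sigma_C$. Each substitution is a graft of a finite automaton.
\end{itemize}
Consequently $\sigma_C$ is the only robust pure strategy.
\end{theorem}

\begin{proof}
For $\sigma\in\Sigma$ let $k=k(\sigma)$ be the least $n$ with $\sigma(C^n)\ne C$. If there is none we call $\sigma$ \emph{nice}, and put $k=\infty$ and $\lambda^k=0$. Let
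\[
\chi(\sigma)=-\varepsilon\sum_{n<k}\lambda^n\,\ell(\sigma|C^nD)\ \ge0 .
\]
By (\ref{ell}), $\sigma_C$ is the only nice strategy with $\chi=0$. Iterating (\ref{rec}) through the initial rounds of mutual cooperation gives
\begin{align}
V-u(\sigma,\sigma_C)&\ge\chi(\sigma)+\lambda^{k}(V-T),\label{e1}\\
u(\sigma_C,\sigma)-u(\sigma,\sigma)&\ge\chi(\sigma)-2M\lambda^{k},\label{e2}\\
u(\sigma,\tau)-u(\sigma_C,\tau)&\le 2M\bigl(\lambda^{k(\sigma)}+\lambda^{k(\tau)}\bigr).\label{e3}
\end{align}
In (\ref{e1}) we used the fact that a strategy opening with $D$ or $B$ earns at most $T$ against $\sigma_C$.

(a) Integrating (\ref{e1}) and (\ref{e3}) shows that every population $y\ne\sigma_C$ satisfies
\begin{equation}\label{bar}
d_0(\sigma_C,y)<0,\qquad d_1(\sigma_C,y)\le K\,|d_0(\sigma_C,y)|,\qquad K=\frac{4M}{V-T}.
\end{equation}
Hence $(1-h)d_0+hd_1<0$ whenever $h<1/(1+K)$.

(b) If $\sigma\ne\sigma_C$ is nice, (\ref{e1}) and (\ref{e2}) give $\sigma\to\sigma_C$ with $d_0,d_1\ge\chi(\sigma)>0$. It therefore suffices to reach a nice strategy in two steps. Let $k<\infty$ and $f=\sigma|C^k$. By (\ref{rec}),
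\[
d_i(\sigma,\sigma[C^k:g])=\lambda^k d_i(f,g)\qquad(i=0,1),
\]
so a chain from $f$ to a nice strategy gives such a chain from $\sigma$. As $f$ does not open with $C$, there are three cases.

\emph{Case 1: $f=\sigma_B$.} Then $f\to\sigma_C$, with $d_0=0$ and $d_1=V$.

\emph{Case 2: $f$ opens with $D$ and $f|D=\sigma_B$.} Then $u(f,f)=P$. So $f\to\sigma_B$, with $d_0=|P|$ and $d_1=0$, and case 1 applies.

\emph{Case 3: $f$ opens with $D$ and $f|D\ne\sigma_B$.} The mutant $f_1=f[C:\sigma_S]$ is neutral, since neither a resident nor an absent partner opens with $C$. Consider the nice strategy $g=\langle C;\sigma_C,\sigma_X\rangle$. A pure strategy playing itself produces only the outcomes $(C,C)$ and $(D,D)$, so it earns at most $V$. Also $u(\sigma_S,\sigma_X)<0$. Thus (\ref{rec}) and (\ref{ell}) give
\begin{align*}
u(g,f_1)&=S+\varepsilon P+\frac{\lambda T}{1-\lambda}, & u(f_1,f_1)&\le P+\varepsilon P+\lambda V,\\
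u(g,g)&=V+\varepsilon P, & u(f_1,g)&\le T+\varepsilon P.
\end{align*}
So $d_0(f_1,g)\ge\lambda(T-R)/(1-\lambda)-(p-s)>0$ and $d_1(f_1,g)\ge V-T>0$. Hence $f\to f_1\to g$.

Finally, every substitution is neutral or advantageous, and a step into $\sigma_C$ has $d_1>0$ by (\ref{e1}). The first step of the chain which is not neutral shows that $\sigma$ is not robust. By (a), $\sigma_C$ is robust.
\end{proof}

We now follow a population of $N$ individuals through time. We use the standard model for rare mutations, in which each mutant is fixed or lost before the next appears \cite{FI,IN}. When the resident is $\sigma$, a mutant $\tau$ is drawn from a Markov kernel $Q(\sigma,\cdot)$ on $\Sigma$. It takes over with the probability given by the pairwise comparison process \cite{TNP},
\begin{equation}\label{rho}
\rho_N(\sigma,\tau)=\Bigl[\,\sum_{n=0}^{N-1}\exp\Bigl(-\omega\sum_{i=1}^n\Delta_i\Bigr)\Bigr]^{-1}.
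\end{equation}
Here $\omega>0$ is the intensity of selection, and $\Delta_i$ is the mean payoff of a mutant minus that of a resident when there are $i$ mutants. Neither $\omega$ nor $Q$ depends on $N$. Our only assumption about $Q$ is that it can rewrite behaviour after any history:
\begin{equation}\label{mut}
\inf_\sigma Q\bigl(\sigma,\{\sigma[w:g]\}\bigr)>0\quad\text{for each word $w$ and finite automaton $g$,}
\end{equation}
the infimum being over those $\sigma$ for which the graft is defined. There are only countably many pairs $(w,g)$, so such kernels exist. All other mutations are permitted, with any bias.

For fixed $N$, the probability of moving to $\sigma_C=\sigma[\varnothing:\sigma_C]$ is bounded below. By Doeblin's theorem the chain has a unique stationary distribution $\mu_N$, to which it converges from any initial strategy.

\begin{theorem}
Assume (\ref{mut}), and let $N\to\infty$ with all other parameters fixed.
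\begin{itemize}
\item[(a)] If (\ref{win}) holds, $\mu_N$ converges weakly to the point mass at $\sigma_C$. That is, for every $j$, the probability that the resident agrees with $\sigma_C$ on all words of length at most $j$ tends to $1$.
\item[(b)] If $z>\max(p,z^*)$, then $\mu_N(\{\sigma_B\})\to1$.
\item[(c)] If $z<p$ and $\lambda$ is sufficiently close to $1$, then $\liminf\mu_N(\{\sigma_D\})>0$, and no pure strategy is robust.
\item[(d)] Let $\eta=0$, let $p<z<r$, and let $\beta$ be sufficiently close to $1$. For every $n\ge1$ with $\beta^nr+(1-\beta^n)p>z$, the probability that partnerships begin with $n$ rounds of mutual defection stays bounded away from $0$.
\end{itemize}
The thresholds for $\lambda$ and $\beta$ depend only on $t,r,p,s$ and $z$.
\end{theorem}

The proof is in appendix A. Parts (a) to (c) give a precise form, valid for all strategies, to the suggestion in \cite{KW} that cooperation needs an outside option of intermediate value. Part (d) shows that the outside option is not enough by itself. Without silent departures, conventions which are barely better than living alone persist.

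\section*{Introducing polymorphic populations}

Khodarinova and Webb also found a stable mixture of $\sigma_C$ and $\sigma_D$. It is not an equilibrium of the full game, since two defectors would do better to separate. Stable polymorphisms nevertheless exist. Consider the forgiving strategy $\sigma_F=\langle C;\sigma_C,\sigma_C\rangle$, which overlooks a defection in the first round, and the grasping strategy $\sigma_G=\langle D;\sigma_C,\sigma_B\rangle$, which takes advantage of this but leaves its own kind. These two can coexist and resist all other strategies.

Uniqueness therefore does not extend to mixtures. The next result shows that high payoffs do. We call an equilibrium any population $x$ with $d_0(x,y)\le0$ for all $y$; every robust population is an equilibrium.

\begin{theorem}
Fix $t>r>z>p>s$. There is a $\lambda_0<1$ such that the following hold whenever $\lambda>\lambda_0$.
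\begin{itemize}
\item[(a)] If $\eta>0$, every robust population $x$, of finite or infinite support, satisfies
\[
\pi(x,x)\ge\pi(\sigma_C,\sigma_C)-(r-s).
\]
\item[(b)] If $\eta>0$, a mixture containing both $\sigma_F$ and $\sigma_G$ is evolutionarily stable, and hence robust.
\item[(c)] If $\eta=0$, no population is robust.
\end{itemize}
\end{theorem}

The proof is in appendix B. The bound in (a) concerns total payoffs, not payoffs per round. However long the interaction lasts, a robust population falls short of conditional cooperators by no more than the cost of being a sucker once.

\section*{Discussion}

Indirect invasions work by changing responses that are never tested. A partner who has been called away tests the response to an unexpected defection. If $z<p$, the best response is to stay and defect, which leaves untested the response to a partner who later resumes cooperating. If $z>p$, the best response is to leave, and there is nothing further to test. In contrast, an absent partner never tests the response to unexpected cooperation. A convention which prescribes defection thus remains exposed to drift, while $\sigma_C$ does not.

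Several ingredients of this argument are known. Lotem, Fishman and Stone \cite{LFS} and Sherratt and Roberts \cite{SR} showed, for restricted sets of strategies, that individuals who are unable to cooperate can keep unconditional cooperators rare. Small fractions of myopic or committed players also support cooperation in models of community enforcement \cite{GR,HM}. Loners open a route to cooperation in finite populations playing public good games \cite{HTBNS}. The mutant in case 3 of theorem 1 is related to Robson's secret handshake \cite{Ro}, and appendix B uses Selten's argument that mixing within an asymmetric role admits neutral mutants \cite{Se}. What is new here is that exit and silent departure together select one strategy from the entire strategy space.

Other approaches to selection give different conclusions. Mistakes in both directions make evolutionary stability possible, but permanent defection is then stable too \cite{Bo}. The efficiency theorems of Fudenberg and Maskin \cite{FM} and Binmore and Samuelson \cite{BS} use undiscounted payoffs and strategies of finite complexity, and complexity costs can instead select defection \cite{Vo}. Dal B\'o and Pujals \cite{DP} obtain efficiency by requiring uniformly large basins of attraction as players become patient. Nowak \cite{No} reaches maximal payoffs in simulations with memory at most two and frequent mutation. When separated players find new partners or restart their game, many conventions can be stable \cite{II,RLT}. Simulations with finite automata show that the option to change partners raises the average level of cooperation \cite{GFGV}.

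Our results have limits. They rely on departures being permanent and on an absent player being unable to cooperate; we have not treated transient mistakes or rematching. Theorem 2 takes mutations to be rare before the population becomes large, and its estimates are not uniform as $\eta\to0$. It does not assert global convergence of the deterministic replicator dynamics, which theorem 3(b) rules out for long interactions.

\section*{Appendix A}

We prove theorem 2. Constants, including those implied by $O(\cdot)$, do not depend on $N$, $\sigma$ or $\tau$.

\begin{lemma}
Write $d_i=d_i(\sigma,\tau)$ and $\rho_N=\rho_N(\sigma,\tau)$, with $N\ge2$.
\begin{itemize}
\item[(i)] If $\sigma\to\tau$, then $\rho_N\ge c/N$ for a constant $c>0$. If also $d_0\ge a>0$, then $\rho_N\ge c(a)>0$.
\item[(ii)] If $d_0\le0$ and $d_1\le K|d_0|$ with $K\ge0$, then $N\rho_N$ is bounded in terms of $K$. If also $d_0<0$, then $N\rho_N\to0$.
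\item[(iii)] If $d_0=0$, then $\rho_N=O(N^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Each individual plays the $N-1$ others, so
\[
(N-1)\Delta_i=q\,[(N-i)d_0+id_1+u(\sigma,\sigma)-u(\tau,\tau)].
\]
By (\ref{rho}), $1/\rho_N$ is therefore within a factor $e^{2\omega M}$ of
\[
\sum_{n=0}^{N-1}e^{-\omega q\Phi_n},\qquad \Phi_n=\sum_{i=1}^n\frac{(N-i)d_0+id_1}{N-1}.
\]
In case (i), $\Phi_n\ge nd_0/2$ for all $n\le N-1$. In case (ii), $\Phi_n\le-n|d_0|/2$ for $n\le N/(2K+2)$. In case (iii), $|\Phi_n|\le2M$ for $n\le\sqrt N-1$. Each assertion follows by summation.
\end{proof}

Let $e_N(\sigma^*)=\int_{\tau\ne\sigma^*}\rho_N(\sigma^*,\tau)\,Q(\sigma^*,d\tau)$ be the probability of leaving $\sigma^*$ in one step.

\begin{lemma}
Let $W$ be a measurable set not containing $\sigma^*$. Suppose that from each point of $W$ the chain visits $\sigma^*$ within three steps with probability at least $h$. Then
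\[
h\,\mu_N(W)\le3\,e_N(\sigma^*)\,\mu_N(\{\sigma^*\}).
\]
\end{lemma}

\begin{proof}
In the stationary chain, the probability of entering $\sigma^*$ at a given step equals the probability $e_N(\sigma^*)\mu_N(\{\sigma^*\})$ of leaving it. A path which starts in $W$ and visits $\sigma^*$ within three steps enters it at one of those steps.
\end{proof}

Say that $W$ \emph{drains to} $\sigma^*$ if each $\sigma\in W$ has a chain of at most three substitutions to $\sigma^*$ with the following properties. The substitutions are grafts $[w:g]$ of finite automata, taken from one finite list. All but at most one of them have $d_0\ge a$, where $a>0$ does not depend on $\sigma$. By (\ref{mut}) and lemma 1(i), each such chain is followed with probability at least a constant times $1/N$. Lemma 2 then gives
\begin{equation}\label{drain}
\mu_N(W)=O\bigl(Ne_N(\sigma^*)\,\mu_N(\{\sigma^*\})\bigr).
\end{equation}

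\medskip\noindent\emph{Proof of (a).}
By (\ref{bar}), lemma 1(ii) and bounded convergence, $Ne_N(\sigma_C)\to0$. Let $W$ be the set of strategies which differ from $\sigma_C$ on some word of length at most $j$. By (\ref{drain}) it is enough to show that $W$ drains to $\sigma_C$. Choose $J\ge j$ with $2M\lambda^J\le\varepsilon|P|\lambda^j$, and let $\sigma\in W$.

If $k(\sigma)>J$, then $\sigma(C^nD)\ne B$ for some $n<j$, so $\chi(\sigma)\ge\varepsilon|P|\lambda^j$. Now (\ref{e1}) and (\ref{e2}) give $\sigma\to\sigma_C$ in one step.

If $k=k(\sigma)\le J$, use the chain constructed in theorem 1. It grafts four fixed automata at the words $\varnothing$, $C^k$ and $C^{k+1}$. Exactly one of the steps leading to the nice strategy has $d_0=0$. The other, if there is one, has $d_0$ at least a positive constant times $\lambda^J$. If the nice strategy is not $\sigma_C$, it stays after $C^nD$ for some $n\le k$. The final step then has $d_0\ge\varepsilon|P|\lambda^J$. \qed

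\medskip\noindent\emph{Proof of (b).}
Here (\ref{ell}) holds and $T>\max(V,R)$. Every pure strategy earns at most $\max(V,0)$ against itself, so one which opens with $C$ earns at most $\max(V,R)$. Choose $J$ with $M\lambda^J\le|P|/2$. For $\sigma\ne\sigma_B$ let $n\le\infty$ be the first index with $\sigma(D^n)\ne D$.

If $n>J$ or $\sigma(D^n)=B$, then $u(\sigma,\sigma)\le P/2$. Hence $\sigma\to\sigma_B$ with $d_0\ge|P|/2$.

Otherwise $n\le J$ and $f=\sigma|D^n$ opens with $C$. Let $g=\langle D;\sigma_B,\sigma_B\rangle$ and $\tau=\sigma[D^n:g]$. Since $\ell(g)=P\ge\ell(f)$, the graft does not lower the terms of (\ref{rec}) in the first $n$ rounds. Also $u(g,f)=T$, $u(g,g)=P$ and $u(f,g)\le S$. Thus
\[
d_0(\sigma,\tau)\ge\lambda^J\bigl(T-\max(V,R)\bigr),\qquad d_1(\sigma,\tau)\ge0.
\]
As $u(\tau,\tau)\le P$, we then have $\tau\to\sigma_B$ with $d_0\ge|P|$.

Lemma 2 therefore applies to $W=\Sigma\setminus\{\sigma_B\}$ with $h>0$ independent of $N$. Every mutant of $\sigma_B$ has $d_0=0$, so $e_N(\sigma_B)=O(N^{-1/2})$ by lemma 1(iii). \qed

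\medskip\noindent\emph{Proof of (c).}
Now $P>0$, and $\ell$ is maximized by $\sigma_D$. Put $H=\varepsilon\ell(\sigma_D)=\varepsilon P/(1-\delta)$, so that $0\le H\le P$. A round with moves $(a,b)$ contributes at most $m(a,b)+H$ to (\ref{rec}), with equality for a player who will defect unconditionally afterwards. Take $\lambda$ close enough to $1$ that $R>P$. We show that $\Sigma\setminus\{\sigma_D\}$ drains to $\sigma_D$.

We have $\sigma_B\to\sigma_D$, with $d_1>0$. For any other $\sigma$ define a word $w$ and a mutant $\sigma_1$ as follows.
\begin{itemize}
\item If $\sigma$ opens with $D$, let $w=C$ and $\sigma_1=\sigma[C:\sigma_S]$. This mutant is neutral.
\item If $\sigma$ opens with $C$, let $w=DC$ and $\sigma_1=\sigma[D:\langle D;\sigma_S,\sigma_D\rangle]$. Then $d_0=d_1=H-\varepsilon\ell(\sigma|D)\ge0$.
\end{itemize}
In both cases $\sigma_1|w=\sigma_S$. Let $\tau$ play the letters of $w$ and then defect forever, whatever its partner does. As $\lambda\to1$, uniformly in $\sigma$,
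\begin{align*}
(1-\lambda)u(\tau,\sigma_1)&=T+H+o(1), & (1-\lambda)u(\sigma_1,\sigma_1)&\le R+H,\\
(1-\lambda)u(\tau,\tau)&=P+H+o(1), & (1-\lambda)u(\sigma_1,\tau)&\le S+H+o(1).
\end{align*}
So for $\lambda$ close to $1$ we have $\sigma_1\to\tau$ with $d_0\ge1$. This already shows that no pure strategy is robust. The strategies $\tau$ and $\sigma_D$ are unconditional and differ only in round $0$ or round $1$. Hence $\tau\to\sigma_D$, with $d_0\ge\lambda(T-R)$ and $d_1\ge\lambda(P-S)$.

It remains to bound $e_N(\sigma_D)$. For a mutant $\xi$ let $n$ be the first index with $\xi(D^n)\ne D$. If there is none, $\xi$ is neutral. Otherwise $\xi$ earns at most $P+H$ in each round against $\sigma_D$, and at most $\max(S+H,0)$ in round $n$. In the first $n$ rounds against $\xi$ it earns no more than $\sigma_D$ does. Thus
\[
d_0(\sigma_D,\xi)\le-\lambda^n\min(P-S,P),\qquad d_1(\sigma_D,\xi)\le2M\lambda^n.
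\]
By lemma 1(ii), $Ne_N(\sigma_D)$ is bounded. Now (\ref{drain}) gives $1-\mu_N(\{\sigma_D\})=O(\mu_N(\{\sigma_D\}))$. \qed

\medskip\noindent\emph{Proof of (d).}
Here $\varepsilon=0$ and $\lambda=\beta$, and we take $\beta$ large enough that $V>T$. Let $\sigma^*$ defect for $n$ rounds and then follow $\sigma_C$, except that it switches to $\sigma_X$ if its partner cooperates during those rounds. The hypothesis on $n$ says that $v^*=u(\sigma^*,\sigma^*)>0$.

A mutant which never departs from the path of $\sigma^*$ against itself is neutral. Suppose it first departs in round $i$. If $i<n$ it earns at most $0$ from then on, instead of at least $v^*$. If $i\ge n$ it earns at most $T$ instead of $V$. So $d_0\le-\lambda^i\min(v^*,V-T)$ and $d_1\le2M\lambda^i$, and $Ne_N(\sigma^*)$ is bounded.

Every other strategy $\sigma$ drains to $\sigma^*$. First, $\sigma_B\to\sigma^*$. If $\sigma$ opens with $C$, then $\sigma_1=\sigma[D:\sigma_S]$ is neutral. We have $u(\sigma^*,\sigma_1)=T/(1-\lambda)>V\ge u(\sigma_1,\sigma_1)$ and $u(\sigma_1,\sigma^*)<0$, so $\sigma_1\to\sigma^*$. If $\sigma$ opens with $D$, the estimates in (c), with $H=0$, give $\sigma\to\sigma[C:\sigma_S]\to\tau=\langle C;\sigma_D,\sigma_D\rangle$. Then $\tau\to\sigma^*$, because
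\[
u(\sigma^*,\tau)=T+\lambda P>R+\frac{\lambda P}{1-\lambda}=u(\tau,\tau),\qquad u(\tau,\sigma^*)=S+\lambda P<0.
\]
By (\ref{drain}), $\liminf\mu_N(\{\sigma^*\})>0$. \qed

\section*{Appendix B}

We prove theorem 3. Take $\lambda$ close enough to $1$ that $S<P<0<R<T<V$. Put
\[
E=S+\varepsilon P+\frac{\lambda T}{1-\lambda},\qquad \kappa=\frac{T-R}{T-S}\in(0,1).
\]
The strategy $\sigma_Y=\langle C;\sigma_X,\sigma_X\rangle$ earns at least $E$ against any $f$ with $f|C=\sigma_S$. Checking the four outcomes shows that $m(a,b)+\kappa m(b,a)\le T+\kappa S$, and this bound is at least $(1+\kappa)R>0$. Since $\ell\le0$, any populations $f,g$ satisfy
\[
u(g,f)+\kappa u(f,g)\le\frac{T+\kappa S}{1-\lambda}.
\]
As $\lambda\to1$, $(1-\lambda)E-T\to0$ while $\kappa S$ tends to a negative limit. So for $\lambda$ close to $1$,
\begin{equation}\label{cap}
u(f,g)\ge0\quad\Longrightarrow\quad u(g,f)<E.
\end{equation}

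Let $x$ be robust. We shall repeatedly use the fact that every neutral mutant of $x$ is robust too, and so is an equilibrium. Steps 1 to 3 are valid for $\eta\ge0$.

\medskip\noindent\emph{Step 1: everyone associates and some cooperate.}
Comparison with $\sigma_B$ gives $u(x,x)\ge0$. If equality held, $\sigma_B$ would be a neutral mutant, and $\sigma_C$ is advantageous against $\sigma_B$. So $u(x,x)>0$, and $x$ gives no weight to $\sigma_B$.

Let $x_C$ and $x_D=1-x_C$ be the proportions opening with $C$ and $D$. Let $x_{ab}$ be the distribution of $\sigma|b$ among those which open with $a$ (arbitrary if there are none). For any population $y$, described in the same way, (\ref{rec}) gives
\begin{equation}\label{mix}
\begin{split}
u(y,x)={}&y_C\bigl[x_C\bigl(R+\lambda u(y_{CC},x_{CC})\bigr)+x_D\bigl(S+\lambda u(y_{CD},x_{DC})\bigr)+\varepsilon\ell(y_{CD})\bigr]\\
+{}&y_D\bigl[x_C\bigl(T+\lambda u(y_{DC},x_{CD})\bigr)+x_D\bigl(P+\lambda u(y_{DD},x_{DD})\bigr)+\varepsilon\ell(y_{DD})\bigr].
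\end{split}
\end{equation}
Payoffs depend only on these data, and any one of the four continuations can be changed while the others are kept.

If $x_C=0$, replacing $x_{DC}$ by $\sigma_S$ is neutral and leaves $u(x,x)$ unchanged. Then $\sigma_Y$ is advantageous by (\ref{cap}). Hence $x_C>0$.

\medskip\noindent\emph{Step 2: $x_{CC}$ is robust.}
Let $x^f$ be $x$ with $x_{CC}$ replaced by the population $f$. By (\ref{mix}), $d_i(x^f,x^g)=\lambda x_C^2\,d_i(f,g)$. An indirect invasion of $x_{CC}$ would therefore give one of $x$.

\medskip\noindent\emph{Step 3: if $x_D>0$, neutral mutations make $x_{CD}$ pure and $x_{DC}$ pure and nice, without changing $u(x,x)$.}
Write $f=x_{CD}$, $g=x_{DC}$ and
\[
F(f,g)=\lambda x_D\,u(f,g)+\varepsilon\ell(f).
\]
By (\ref{mix}), $f$ maximizes $F(\cdot,g)$ and $g$ maximizes $u(\cdot,f)$. Replacing just one of them by another maximizer is a neutral mutation, because $f$ only meets $g$ and $g$ only meets $f$. So the new pair again has both maximizing properties. The replacement also preserves the payoff of the group whose continuation was changed. In an equilibrium this equals the population mean, so $u(x,x)$ is preserved.

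By two such replacements we make first $f$ and then $g$ pure. If they cooperate with each other forever, $g$ is nice. Otherwise let $k$ be the first round in which their choices $(a,b)$ differ from $(C,C)$, and put $f'=f|C^k$ and $g'=g|C^k$. Then $g'$ maximizes $u(\cdot,f')$. Comparing $f$ with $f[C^k:\sigma_B]$ shows that $u(f',g')\ge0$. Note that a graft at a word containing $C$ does not alter $\ell(f)$. There are four cases.

\begin{itemize}
\item $a=B$. Then $g'$ has no effect on $u(g,f)$. Replacing it by $\sigma_C$ makes $g$ nice.
\item $(a,b)=(D,C)$. Then $g'|C$ has no effect on $u(g,f)$. Replacing it by $\sigma_C$ makes $g$ nice.
\item $a\ne B$ and $b=B$. If $k=0$ and $\eta>0$, then $F(f,g)=\varepsilon\ell(f)<0$, so $f$ is not a maximizer. Otherwise we may replace $f'$ by $\sigma_C$ without changing $F$, and then $g'=\sigma_B$ is not a maximizer. This case is impossible.
\item $a\ne B$ and $b=D$. We may replace $f'|C$ by $\sigma_S$ without changing $F$ or $u(g',f')$. Then $u(\sigma_Y,f')\ge E>u(g',f')$ by (\ref{cap}). This case is impossible too.
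\end{itemize}

\medskip\noindent\emph{Proof of (a).}
Let $L(x)=V-u(x,x)$, and let $L^*$ be the supremum of $L$ over robust populations. It is finite because $u$ is bounded. Given a robust $x$, apply step 3 if $x_D>0$; this does not alter $x_C$ or $x_{CC}$. Consider the mutant which opens with $C$, follows $x_{CC}$ after $C$, and follows $\sigma_C$ after $D$. Since $\sigma_C$ earns $V$ against any nice strategy, (\ref{mix}) gives
\[
u(x,x)\ge x_C\bigl(R+\lambda u(x_{CC},x_{CC})\bigr)+x_D(S+\lambda V)+\varepsilon S.
\]
Subtracting this from $V=R+\lambda V$ and using step 2, we obtain
\[
L(x)\le x_C\lambda L^*+x_D(R-S)+\varepsilon|S|.
\]
Hence $L^*\le\max(\lambda L^*,R-S)+\varepsilon|S|$. Now $R-S=q(r-s)$, $|S|<r-s$ and $\varepsilon\le\eta\le1-\lambda$. Whichever term attains the maximum, it follows that $L^*\le r-s$. Finally $\pi(\sigma_C,\sigma_C)-\pi(x,x)=qL(x)\le r-s$. \qed

\medskip\noindent\emph{Proof of (b).}
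By (\ref{rec}),
\begin{align*}
A_1&:=u(\sigma_G,\sigma_F)-u(\sigma_F,\sigma_F)=T-R-\varepsilon S,\\
A_2&:=u(\sigma_F,\sigma_G)-u(\sigma_G,\sigma_G)=S+\varepsilon S+\lambda V-P.
\end{align*}
For $\lambda$ close to $1$ both are positive. Let $x$ be the mixture in which $\sigma_G$ has frequency $x_D=A_1/(A_1+A_2)$. The two strategies earn the same against $x$. This payoff is at least $S+\varepsilon S+\lambda V$, which is positive for $\lambda$ close to $1$, so $\sigma_B$ is not a best reply.

We have $x_{CC}=x_{CD}=x_{DC}=\sigma_C$ and $x_{DD}=\sigma_B$. By (\ref{mix}) and (\ref{e1}), a pure best reply to $x$ must follow $\sigma_C$ after the partner opens with $C$. If it opens with $D$, it must follow $\sigma_B$ after $D$, by (\ref{ell}). If it opens with $C$, its continuation $f$ after $D$ must maximize
\[
\lambda x_D\,u(f,\sigma_C)+\varepsilon\ell(f).
\]
Among strategies $f$ which open with $C$, the unique maximizer is $\sigma_C$, with value $\lambda x_DV+\varepsilon S$. Other strategies give at most $\lambda x_DT$. As $\lambda\to1$ we have $\lambda x_D(V-T)\to t-r>0$ and $\varepsilon\to0$, so $\sigma_C$ is the unique maximizer overall.

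Thus $\sigma_F$ and $\sigma_G$ are the only pure best replies to $x$. Any $y$ with $d_0(x,y)\ge0$ is a mixture of them and has $d_0(x,y)=0$. For such a $y\ne x$ we have $d_1(x,y)=-(A_1+A_2)(y_D-x_D)^2<0$. \qed

\medskip\noindent\emph{Proof of (c).}
Let $\eta=0$ and suppose that $x$ is robust. If $x_D=0$, replacing $x_{CD}$ by $\sigma_S$ is neutral. Then $\sigma_D$ earns $T/(1-\lambda)>E>u(x,x)$, a contradiction.

If $x_D>0$, take $f$ and $g$ from step 3. As $g$ is nice and $f$ maximizes $u(\cdot,g)$, we have $u(f,g)\ge V>0$, and in particular $f\ne\sigma_B$. Replacing $f|D$ by $\sigma_S$ changes neither $u(f,g)$ nor $u(g,f)$, so it is a neutral mutation. Afterwards (\ref{cap}) gives
\[
u(\sigma_D,f)\ge P+\frac{\lambda T}{1-\lambda}>E>u(g,f),
\]
so $g$ is not a maximizer. This is again a contradiction. \qed

\end{document}
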